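\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\againheading}{}
\newtheorem*{again}{\againheading}
\newcommand{\restate}[3]{%
  \renewcommand{\againheading}{#1~\ref{#2} (restated)}%
  \begin{again}#3\end{again}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Short Proof of the Piecewise-Linear Characterization of\\
Deterministic Strategyproof Onto Mechanisms on Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Rogowski and
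Dziubi\'nski on locating one facility on a finite connected metric graph.
The theorem says that three properties of a deterministic onto mechanism are
equivalent: strategyproofness, strong strategyproofness, and the existence of
a finite triangulation of the profile space on each simplex of which the
mechanism returns a fixed agent's report or a fixed location.

The original proof starts from Schummer and Vohra's classifications of
strategyproof onto mechanisms on trees and on graphs with cycles. Our proof
uses no classification and treats all graphs at once. It reduces the problem
to two agents and settles that case by counting the outcomes that one agent
can obtain within a small ball.

The proof also shows that the fixed locations can be taken to be the outcomes
at profiles of vertices. For deterministic mechanisms that need not be onto,
it shows that such a triangulation exists exactly when the mechanism is
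strategyproof and its restriction to unanimous profiles is continuous.
\end{abstract}

\tableofcontents

\section{Introduction}

In facility location on a metric graph, each of $n$ agents reports a point of
the graph, and a deterministic mechanism uses the reports to choose the point
where a facility is built. Every agent wants the facility to be close to its
true location. The mechanism is strategyproof (SP) if a false report never
brings the facility closer, and it is onto if every point is chosen at some
profile. It is strongly strategyproof (SSP) if the facility never gets closer
to an agent whose report travels away from the truth along a shortest path.

Rogowski and Dziubi\'nski~\cite{RD26} introduced SSP, together with a finite
description of mechanisms called a piecewise-linear (PL) attribution, in order
to search for mechanisms by computer. Their characterization theorem
\cite[Theorem~7.2]{RD26} shows that neither restriction excludes any
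deterministic SP onto mechanism. For a deterministic onto mechanism, SP is
equivalent to SSP. Both are equivalent to having a PL attribution that, on
each simplex of a triangulation of the profile space, selects one agent's
report or one constant location.

The difficulty is to obtain any regularity from SP, which does not mention
continuity. The proof in \cite[Appendix~Q]{RD26} takes this regularity from
the two classification theorems of Schummer and Vohra
\cite[Theorems~1 and~4]{SV02}, which in turn build on the classification for
an interval. It converts their formulas into attributions, first for trees and
then for graphs with cycles, and it obtains SSP from a locality theorem.

In this paper we prove the full theorem from the definitions. The argument
goes through one property: an agent whose report moves without meeting the
current outcome does not change that outcome. Mechanisms of this kind are
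called \emph{uncompromising}. The property yields SSP in a few lines. It also
yields an explicit attribution, whose constants are the outcomes at profiles
of vertices.

To establish the property, we reduce to two agents by letting all agents but
one report together. Say that the first agent \emph{wins} at $z$ if it reports
$z$ and the outcome is $z$. We show that a win persists when the second report
moves without meeting $z$. At a point where the win was lost, the second
agent's cost would take finitely many values as the first report ranges near
$z$, and it would also approach a certain number strictly from below. Once
wins are known to persist, a jump of the outcome from $a$ to $b$ is
impossible, because both agents would win at the profile $(a,b)$.

Beyond shortest paths and connectedness, this argument needs one fact about
graphs: a connected open set has a bounded number of boundary points. Median
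formulas, the decomposition of the graph into cycles and attached trees,
common refinements of subdivisions, and the locality theorem are all
unnecessary. No result from the literature is used in the proofs.

\paragraph{Related literature.}
Moulin~\cite{Mou80} described the SP rules on a line by generalized medians.
Border and Jordan~\cite{BJ83} introduced uncompromising rules and proved that
unanimous SP rules on the line are uncompromising. Schummer and
Vohra~\cite{SV02} classified the SP onto mechanisms on all metric graphs. Their
results give more detailed formulas than the theorem proved here, and we
rederive only their dictatorship conclusion for graphs without cut points.
Filimonov and Meir \cite[Section~4.1]{FM21} showed that, under an SP onto
mechanism on a continuous tree, the facility either stays put or moves within
the deviating agent's path and in the same direction. This is the conclusion
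of Lemma~\ref{lem:path} below. They deduce it from Schummer and Vohra's
classification for trees.

Our basic tool is the set of outcomes that one agent can obtain when the other
reports are fixed. These option sets, and the observation that SP onto
mechanisms are unanimous, are standard; see Barber\`a and Peleg~\cite{BP90}.
In the Euclidean plane, Peters, van der Stel, and Storcken~\cite{PSS93} proved
that an SP mechanism is continuous exactly when its range is convex.
Jia~\cite{Jia26} extended this to every finite dimension by treating two
reports first and then grouping agents. Our passage from two agents to $n$
agents follows the same scheme, and Corollary~\ref{cor:nononto} is a graph
analogue of these results. Chen and Wang~\cite{CW26} also merge agents in
their proof of dictatorship on boundaries of strictly convex bodies, which
include the circle. The two-agent arguments in \cite{Jia26,CW26} differentiate
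convex functions on Euclidean space. Our contribution is the two-agent
argument for graphs, in Lemmas~\ref{lem:wins} and~\ref{lem:two}, and the direct
construction of the attribution.

\section{Model}

We use the model of \cite[Sections~2 and~3.2]{RD26}, restricted to
deterministic mechanisms.

\subsection{Metric graphs}

A \emph{graph} $G$ is a connected union of finitely many, and at least one,
nondegenerate closed line segments in a Euclidean space, any two of which meet
at most in a common endpoint. The segments form the edge set $E(G)$, and their
endpoints form the vertex set $V(G)$. Straight edges are the standing
assumption under which \cite[Theorem~7.2]{RD26} is stated. We need them only
in order to speak of simplices in $G^n$.

Paths are simple and may consist of a single point. The distance $d(x,y)$ is
the length of a shortest path from $x$ to $y$, and it induces the usual
topology on $G$. Balls are open balls for $d$. They are connected, since a
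ball contains the shortest paths from its center to its points.

\subsection{Agents and mechanisms}

A \emph{mechanism} for $n\geq1$ agents is a map $M:G^n\to G$. It is
\emph{onto} if $M(G^n)=G$. Given a profile $\bm{x}=(x_1,\ldots,x_n)$, we write
$(t,\bm{x}_{-i})$ for the profile in which agent $i$ reports $t$ instead of
$x_i$.

Two kinds of maps from $G$ to $G$ are associated with $M$. A \emph{response}
is a map $t\mapsto M(t,\bm{x}_{-i})$, for some agent $i$ and some fixed
$\bm{x}_{-i}$. Its range is called an \emph{option set}. The \emph{diagonal}
is the map $t\mapsto M(t,\ldots,t)$.

\subsection{Strategyproofness}

A mechanism is \emph{strategyproof (SP)} if every response $g$ satisfies
\begin{equation}\label{eq:sp}
d(t,g(t))\leq d(t,g(z)),\quad\text{for all }t,z\in G.
\end{equation}
It is \emph{strongly strategyproof (SSP)} if every response $g$ satisfies
\begin{equation}\label{eq:ssp}
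d(t,g(y))\leq d(t,g(z)),
\quad\text{for all }t,y,z\in G\text{ with }d(t,z)=d(t,y)+d(y,z).
\end{equation}
The case $y=t$ shows that SSP implies SP.

\subsection{Attributions}

For a finite set $W\subseteq G$, the family $\Pi(W)$ of \emph{selectors}
consists of the projections $\bm{x}\mapsto x_i$ and the constant maps
$\bm{x}\mapsto w$ with $w\in W$. The following definition spells out
\cite[Definitions~3.5 and~7.1]{RD26} for this family.

\begin{definition}[Deterministic attributions]\label{def:attribution}
Let $\mathcal T$ be the set of maximal simplices of a finite triangulation of
$G^n$, each lying in a product of edges. A mechanism $M$ \emph{admits a
deterministic PL $(\Pi(W),\mathcal T)$-attribution} if, on every
$T\in\mathcal T$, it coincides with a single selector $f_T\in\Pi(W)$.
\end{definition}

In the terminology of \cite{RD26}, the mixing weights on $T$ are $1$ for $f_T$
and $0$ for the other selectors. We say that $M$ \emph{admits a deterministic
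attribution} if the definition holds for some finite $W$ and some
$\mathcal T$.

\section{Characterization of deterministic mechanisms}

We add a fourth condition to the three in \cite[Theorem~7.2]{RD26}. It is a
local form of the property of Border and Jordan~\cite{BJ83}.

\begin{definition}[Uncompromising maps and mechanisms]
A map $g:G\to G$ is \emph{uncompromising} if it is continuous and is constant
on a neighborhood of every point $t$ with $g(t)\neq t$. A mechanism is
\emph{uncompromising} if all its responses are.
\end{definition}

\newcommand{\claimMain}{%
For an onto mechanism $M:G^n\to G$, the following conditions are equivalent:
\begin{enumerate}
\item $M$ is SP.
\item $M$ is SSP.
\item $M$ admits a deterministic PL $(\Pi(W),\mathcal T)$-attribution, for
some finite $W\subseteq G$ and some $\mathcal T$ as in
Definition~\ref{def:attribution}.
\item $M$ is uncompromising.
\end{enumerate}
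When they hold, one can take $W=M(V(G)^n)$ in condition~3.}

\begin{theorem}[Characterization of deterministic mechanisms]\label{thm:main}
\claimMain
\end{theorem}

We prove $(1)\Rightarrow(4)\Rightarrow(2)\Rightarrow(1)$ and
$(3)\Leftrightarrow(4)$. Section~\ref{sec:reduction} deals with
$(1)\Rightarrow(4)$. The consequences of condition~4 come from the following
description of how an uncompromising map behaves along a path.

\newcommand{\claimPath}{%
Let $g:G\to G$ be uncompromising.
\begin{enumerate}
\item For every $z\in G$ and every connected set $C\subseteq G\setminus\{z\}$,
if $g$ takes the value $z$ at one point of $C$, then it does so throughout $C$.
\item If $g(x)\neq g(y)$, then every path from $x$ to $y$ passes through
$g(x)$ and later through $g(y)$.
\end{enumerate}}

\begin{lemma}[Outcomes along a path]\label{lem:path}
\claimPath
\end{lemma}

\newcommand{\claimRepresentation}{%
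Let $M:G^n\to G$ be a mechanism, not necessarily onto.
\begin{enumerate}
\item If $M$ is uncompromising, then it is SSP.
\item If $M$ is uncompromising, then it admits a deterministic attribution
with $W=M(V(G)^n)$.
\item If $M$ admits a deterministic attribution, then it is continuous and
uncompromising.
\end{enumerate}}

\begin{proposition}[Incentives and representation]\label{prop:representation}
\claimRepresentation
\end{proposition}

SSP is point~2 of the lemma applied to a shortest path. For the attribution,
suppose that the outcome is not a report. Each agent can then slide to a
vertex without meeting the outcome, which therefore belongs to $W$. By
continuity, the selector in use can change only where two reports coincide or
a report enters $W$. Appendix~\ref{app:uncompromising} contains both proofs.

\section{From strategyproofness to uncompromising responses}
\label{sec:reduction}

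The diagonal of an SP onto mechanism is the identity, which is uncompromising.
We show that the property passes from the diagonal to the responses. Assuming
only that the diagonal is uncompromising makes an induction possible: fixing
one report may destroy the onto property, but it will preserve this
assumption.

\subsection{One agent}

By \eqref{eq:sp}, a response of an SP mechanism chooses a nearest point of its
option set. We record the consequences that we need.

\newcommand{\claimOptions}{%
Let $g:G\to G$ satisfy \eqref{eq:sp}, and let $R=g(G)$.
\begin{enumerate}
\item The function $t\mapsto d(t,g(t))$ is continuous. The set $R$ is closed,
it is the set of fixed points of $g$, and $g$ is continuous at each of its
points.
\item On a connected set disjoint from $R$, the map $g$ takes at most
$2|E(G)|$ values.
\end{enumerate}}

\begin{lemma}[Option sets]\label{lem:options}
\claimOptions
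\end{lemma}

The values in point~2 are boundary points of one component of $G\setminus R$,
and an edge contains at most two of these. It matters below that the bound
does not depend on $g$. By point~1, an agent that replaces its report with the
current outcome leaves the outcome unchanged. Thus every SP mechanism
satisfies
\begin{equation}\label{eq:replace}
M(\bm{x})=z\quad\Longrightarrow\quad M(z,\bm{x}_{-i})=z,
\quad\text{for every agent }i.
\end{equation}

\subsection{Two agents}

The next lemma is the central step of the proof.

\newcommand{\claimWins}{%
Let $f:G^2\to G$ be SP with an uncompromising diagonal. Let $z\in G$, and let
$C\subseteq G\setminus\{z\}$ be connected. If $f(z,t)=z$ for one $t\in C$,
then $f(z,t)=z$ for all $t\in C$. The same holds with $f(t,z)$ in place of
$f(z,t)$.}

\begin{lemma}[Persistence of wins]\label{lem:wins}
\claimWins
\end{lemma}

Suppose that $y\neq z$ is a limit both of reports against which $z$ wins and
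of reports against which it does not. Consider the cost $d(y,f(x,y))$ of the
second agent as $x$ approaches $z$ along a shortest path from $y$. This cost
is less than $d(y,z)$, because the second agent can report $x$. The reports of
the first kind force it to tend to $d(y,z)$, while those of the second kind
allow it only finitely many values. These three facts are incompatible.

\newcommand{\claimTwo}{%
Let $f:G^2\to G$ be SP with an uncompromising diagonal. Then $f(x,\cdot)$ is
uncompromising for every $x\in G$.}

\begin{lemma}[Two-agent responses]\label{lem:two}
\claimTwo
\end{lemma}

If $f(x,\cdot)$ took two values $a\neq b$ on a ball outside its range,
Lemma~\ref{lem:wins} would give both $f(a,b)=a$ and $f(a,b)=b$.

\subsection{Any number of agents}

\newcommand{\claimMany}{%
Every SP mechanism $M:G^n\to G$ with an uncompromising diagonal is
uncompromising.}

\begin{proposition}[From the diagonal to all responses]\label{prop:many}
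\claimMany
\end{proposition}

Lemma~\ref{lem:two}, applied to $(s,t)\mapsto M(s,t,\ldots,t)$, says that the
diagonal remains uncompromising after one report is fixed. We fix reports
until a single agent is left. Appendix~\ref{app:reduction} proves the four
statements of this section, and Appendix~\ref{app:main} assembles
Theorem~\ref{thm:main}.

\section{Discussion and future directions}

The onto assumption enters the proof only through the diagonal. We can
therefore say exactly which deterministic mechanisms have the representation
in condition~3.

\newcommand{\claimNonOnto}{%
A mechanism $M:G^n\to G$ admits a deterministic attribution if and only if it
is SP and its diagonal is continuous.}

\begin{corollary}[Mechanisms that need not be onto]\label{cor:nononto}
\claimNonOnto
\end{corollary}

The continuity assumption is needed. On $G=[0,1]$, the mechanism that returns
$0$ when $x_1\leq1/2$ and $1$ otherwise is SP and discontinuous.

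Although cycles play no part in the argument, it recovers Schummer and Vohra's
dictatorship result~\cite{SV02} for the cycle and for every other graph
without cut points.

\newcommand{\claimDictator}{%
Suppose that $G\setminus\{z\}$ is connected for every $z\in G$. Then every SP
onto mechanism $M:G^n\to G$ is one of the projections $\bm{x}\mapsto x_i$.}

\begin{corollary}[Graphs without cut points]\label{cor:dictator}
\claimDictator
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:main}.

Our results concern deterministic mechanisms only. A lottery can vary
continuously while its support stays fixed, so the count in
Lemma~\ref{lem:options} does not carry over to randomized mechanisms. In
particular, we do not address the question, raised in \cite[Section~8]{RD26},
of whether SSP mechanisms or PL attributions achieve the best approximation
ratio among randomized SP mechanisms. It would be interesting to know which
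regularity properties pass from the diagonal to the responses in that setting.

\clearpage
\appendix
\section*{Appendices}
\addcontentsline{toc}{section}{Appendices}

Each result is recalled, under its number in the main text, before it is
proved.

\section{Proofs for uncompromising mechanisms}\label{app:uncompromising}

\restate{Lemma}{lem:path}{\claimPath}

\begin{proof}
The set $\{t\in G\setminus\{z\}:g(t)=z\}$ is closed in $G\setminus\{z\}$ by
continuity. It is open because none of its points is fixed by $g$. This proves
point~1.

Let $g(x)\neq g(y)$. By point~1, every path from $x$ to $y$ contains both
$g(x)$ and $g(y)$. Suppose that $g(y)$ comes first, and choose a point $m$ of
the path strictly between $g(y)$ and $g(x)$. The subpath from $x$ to $m$
avoids $g(x)$, and the subpath from $m$ to $y$ avoids $g(y)$. Point~1 gives
$g(x)=g(m)=g(y)$, a contradiction.
\end{proof}

\restate{Proposition}{prop:representation}{\claimRepresentation}

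\begin{proof}
\textbf{Point 1.}
Let $g$ be a response, and let $d(t,z)=d(t,y)+d(y,z)$. A shortest path from
$y$ to $z$ is then the final part of a shortest path from $t$ to $z$, so the
distance from $t$ increases along it. By Lemma~\ref{lem:path}, either
$g(y)=g(z)$ or this path visits $g(y)$ and later $g(z)$. In both cases
\eqref{eq:ssp} holds.

\medskip\noindent\textbf{Point 2.}
Applied to a shortest path, Lemma~\ref{lem:path} gives
$d(g(x),g(y))\leq d(x,y)$ for every response $g$. Hence
$d(M(\bm{x}),M(\bm{y}))\leq\sum_i d(x_i,y_i)$, and $M$ is continuous.

Put $W=M(V(G)^n)$. We claim that
\begin{equation}\label{eq:values}
M(\bm{x})\in\{x_1,\ldots,x_n\}\cup W,\quad\text{for all }\bm{x}\in G^n.
\end{equation}
Suppose that $z=M(\bm{x})$ is not a report. Each $x_i$ divides an edge
containing it into two closed segments, possibly degenerate, and at least one
of them avoids $z$. Move the reports, one at a time, along these segments to
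vertices. By point~1 of Lemma~\ref{lem:path}, the outcome remains $z$. Thus
$z\in W$.

Cut the edges of $G$ at the points of $W$, and fix an affine parametrization
of each resulting segment by $[0,1]$. A product of $n$ such segments is a cube
with coordinates $s_1,\ldots,s_n$. Divide it into the simplices
\[
0\leq s_{\rho(1)}\leq\cdots\leq s_{\rho(n)}\leq1,
\]
one for each permutation $\rho$. This is the standard triangulation of a
cube~\cite{Fre42}. On each face it induces the triangulation by the order of
the coordinates that vary on that face, so the triangulations of different
cubes agree where they meet. Let $\mathcal T$ be the resulting set of
$n$-simplices. Each lies in a product of edges of $G$.

Fix $T\in\mathcal T$. In its relative interior $T^\circ$ all the inequalities
above are strict, so the reports are pairwise distinct and lie outside $W$.
Distinct selectors in $\Pi(W)$ therefore differ at every point of $T^\circ$.
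By \eqref{eq:values} and continuity, the sets
$\{\bm{x}\in T^\circ:M(\bm{x})=f(\bm{x})\}$, for $f\in\Pi(W)$, partition
$T^\circ$ into finitely many relatively closed sets. As $T^\circ$ is
connected, one of them is all of $T^\circ$. By continuity, $M$ coincides with
the corresponding selector on $T$.

\medskip\noindent\textbf{Point 3.}
The mechanism is continuous on each member of the finite closed cover
$\mathcal T$, so it is continuous. Let $g=M(\cdot,\bm{x}_{-i})$ be a response,
and let $g(y)\neq y$. By continuity, $g(t)\neq t$ for all $t$ in some ball
around $y$. On this ball $g$ takes values in the finite set
$W\cup\{x_j:j\neq i\}$. Since $g$ is continuous and the ball is connected, $g$
is constant there.
\end{proof}

\section{Proofs for the passage from the diagonal to the responses}
\label{app:reduction}

\subsection{One agent}

\restate{Lemma}{lem:options}{\claimOptions}

\begin{proof}
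By \eqref{eq:sp}, $d(t,g(t))$ is the distance from $t$ to $R$. This function
is continuous and vanishes on $R$. Its zeros are the fixed points of $g$,
which belong to $R$. Hence $R$ is the set of fixed points and is closed. For
$z\in R$, continuity at $z$ follows from
\begin{equation}\label{eq:double}
d(z,g(t))\leq d(z,t)+d(t,g(t))\leq2d(z,t),\quad\text{for all }t\in G.
\end{equation}

For point~2, it suffices to consider a component $U$ of $G\setminus R$. For
$t\in U$, a shortest path from $t$ to $g(t)$ meets $R$ only at its last point.
Thus $g(U)\subseteq R\cap\overline U$. Suppose that an edge contains three
points $a,b,c$ of $R\cap\overline U$, in this order. Since $b\in\overline U$,
the set $U$ meets one of the open segments $(a,b)$ and $(b,c)$, say the first.
Being connected and avoiding $a$ and $b$, it lies within $(a,b)$. This
contradicts $c\in\overline U$. Hence $|g(U)|\leq2|E(G)|$.
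\end{proof}

\subsection{Two agents}

\restate{Lemma}{lem:wins}{\claimWins}

\begin{proof}
Exchanging the agents preserves the hypotheses, so we prove only the first
assertion. Suppose that it fails. Since $C$ is connected, there are a point
$y\in C$ and sequences $s_k\to y$ and $t_k\to y$, possibly constant, with
\[
f(z,s_k)=z,\qquad f(z,t_k)\neq z,\quad\text{for all }k.
\]
Put $r=d(y,z)>0$ and $c(x,t)=d(t,f(x,t))$. By Lemma~\ref{lem:options}, the
function $c(x,\cdot)$ is continuous for each $x$.

\medskip\noindent\textbf{A lower bound.}
The point $z$ is in the range of $f(\cdot,s_k)$, so \eqref{eq:double} gives
$d(z,f(x,s_k))\leq2d(z,x)$. Hence $c(x,s_k)\geq d(s_k,z)-2d(z,x)$, and in the
limit
\begin{equation}\label{eq:lower}
c(x,y)\geq r-2d(z,x),\quad\text{for all }x\in G.
\end{equation}

\medskip\noindent\textbf{Counting values.}
In particular $c(z,y)>0$, so $y$ lies outside the closed range of
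$f(z,\cdot)$. By Lemma~\ref{lem:options}, this map takes finitely many values
on a ball around $y$. The sequence $f(z,t_k)$ therefore takes finitely many
values, and $\varepsilon=\min_k d(z,f(z,t_k))$ is positive. Let $B$ be the
ball of radius $\varepsilon$ around $z$. Since $f(z,t_k)$ is a point of the
range of $f(\cdot,t_k)$ nearest to $z$,
\begin{equation}\label{eq:miss}
f(x,t_k)\notin B,\quad\text{for all }x\in G\text{ and all }k.
\end{equation}
By Lemma~\ref{lem:options}, each $f(\cdot,t_k)$, and hence each
$c(\cdot,t_k)$, takes at most $2|E(G)|$ values on $B$. So does the pointwise
limit $c(\cdot,y)$, because finitely many points with distinct limiting values
have distinct values for large $k$. Thus, for some $\eta>0$, the function
$c(\cdot,y)$ takes no value in $(r-\eta,r)$ on $B$. Together with
\eqref{eq:lower}, this gives
\begin{equation}\label{eq:gap}
c(x,y)\geq r,\quad\text{for all }x\text{ sufficiently close to }z.
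\end{equation}

\medskip\noindent\textbf{A profitable deviation.}
Let $p(t)=f(t,t)$ be the diagonal. From $f(z,s_1)=z$ and \eqref{eq:replace} we
get $p(z)=z$. From \eqref{eq:miss} we get $p(t_k)\notin B$, so $p(y)\notin B$
by continuity. Choose $x\neq z$ on a shortest path from $z$ to $y$, so close
to $z$ that \eqref{eq:gap} applies and $p(x)\in B$. Then $p(x)\neq p(y)$, so
$p(x)$ lies on a shortest path from $x$ to $y$ by Lemma~\ref{lem:path}. At the
profile $(x,y)$, the second agent can obtain $p(x)$ by reporting $x$. Hence
\[
c(x,y)\leq d(y,p(x))\leq d(y,x)<r,
\]
which contradicts \eqref{eq:gap}.
\end{proof}

\restate{Lemma}{lem:two}{\claimTwo}

\begin{proof}
By point~1 of Lemma~\ref{lem:options}, it suffices to show that $f(x,\cdot)$
is constant on every ball disjoint from its range. Suppose that such a ball
contains points $y,y'$ whose outcomes $a=f(x,y)$ and $b=f(x,y')$ differ. By
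\eqref{eq:replace},
\[
f(a,y)=a,\qquad f(b,y')=b,\qquad f(x,b)=b.
\]
The ball avoids $a$ and $b$, so Lemma~\ref{lem:wins} turns the first two
equalities into
\[
f(a,y')=a,\qquad f(b,y)=b.
\]
At the profile $(x,y')$, the second agent can obtain $a$ by reporting $y$. At
the profile $(x,y)$, the first agent can obtain $b$ by reporting $b$. SP
therefore gives
\[
d(y',b)\leq d(y',a),\qquad d(x,a)\leq d(x,b).
\]
Since $a\neq b$, a shortest path from $y'$ to $b$ avoids $a$, and a shortest
path from $x$ to $a$ avoids $b$. Apply Lemma~\ref{lem:wins} to these two
paths. Along the first, $f(a,y')=a$ gives $f(a,b)=a$. Along the second,
$f(x,b)=b$ gives $f(a,b)=b$. This contradicts $a\neq b$.
\end{proof}

\subsection{Any number of agents}

\restate{Proposition}{prop:many}{\claimMany}

\begin{proof}
We use induction on $n$. For $n=1$, the only response is the diagonal. For
$n\geq2$, fix a response $M(\cdot,\bm{x}_{-i})$ and number the agents so that
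$i\neq1$. Put $f(s,t)=M(s,t,\ldots,t)$.

The mechanism $f$ is SP. For its first agent this is immediate. For its
second, change the reports of agents $2,\ldots,n$ from $t$ to another point
$t'$, one at a time. Each change is a deviation by an agent whose true
location is $t$, so none brings the outcome closer to $t$.

Since $f$ and $M$ have the same diagonal, Lemma~\ref{lem:two} shows that
$f(x_1,\cdot)$ is uncompromising. This map is the diagonal of the SP mechanism
$M(x_1,\cdot):G^{n-1}\to G$. By induction, all responses of that mechanism are
uncompromising, and $M(\cdot,\bm{x}_{-i})$ is one of them.
\end{proof}

\section{Proofs of the characterization and its corollaries}\label{app:main}

\restate{Theorem}{thm:main}{\claimMain}

\begin{proof}
Suppose that $M$ is SP. Given $z\in G$, choose a profile with outcome $z$ and
apply \eqref{eq:replace} to each agent in turn. This gives $M(z,\ldots,z)=z$.
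The diagonal is thus the identity, and Proposition~\ref{prop:many} yields
$(1)\Rightarrow(4)$. Proposition~\ref{prop:representation} yields
$(4)\Rightarrow(2)$, the equivalence $(3)\Leftrightarrow(4)$, and the stated
choice of $W$. Finally, $(2)\Rightarrow(1)$ is the case $y=t$ of
\eqref{eq:ssp}.
\end{proof}

\restate{Corollary}{cor:nononto}{\claimNonOnto}

\begin{proof}
If $M$ admits a deterministic attribution, then it is continuous and SSP by
Proposition~\ref{prop:representation}. Conversely, let $M$ be SP with a
continuous diagonal $p$. Changing all reports one at a time, as in the proof
of Proposition~\ref{prop:many}, shows that $p$ satisfies \eqref{eq:sp}. By
Lemma~\ref{lem:options}, each point not fixed by $p$ is the center of a ball
on which $p$ takes finitely many values. By continuity, $p$ is constant on
that ball. Hence $p$ is uncompromising, and Propositions~\ref{prop:many}
and~\ref{prop:representation} give the attribution.
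\end{proof}

\restate{Corollary}{cor:dictator}{\claimDictator}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:representation}, $M$ is
uncompromising and continuous. If a response satisfies $g(y)=z\neq y$, then it
equals $z$ on $G\setminus\{z\}$ by Lemma~\ref{lem:path}, and on $G$ by
continuity. Thus every response is constant or the identity. For a fixed agent
$i$, these alternatives divide the connected space $G^{n-1}$ of other reports
into two disjoint closed sets, so one of them is empty. Either $M$ does not
depend on $x_i$, or $M(\bm{x})=x_i$ for all $\bm{x}$. An onto mechanism is not
constant, so the second case occurs for some $i$.
\end{proof}

\end{document}
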